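\documentclass[11pt]{article}

\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{\vec{x}^{(i)}}
\newcommand{\xxT}{\vec{x}^{(i)}\vec{x}^{(i)T}}
\newcommand{\paragr}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
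\newtheorem{definition}{Definition}

\begin{document}

\title{Simple and Efficient Truncated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ19} on truncated linear regression. In this problem a vector $\vec{x}\in\reals^k$ and its response $y=\vec{w}^T\vec{x}+\eps$ are recorded only when $y$ lands in a set $S\subseteq\reals$. The theorem says that $n$ recorded pairs determine $\vec{w}$ up to $\ell_2$ error $\tilde O(\sqrt{k/n})$, and that polynomial time suffices when $S$ is a finite union of intervals.

In place of the likelihood we use the log-odds of the rank of each response within a small random grid around it. At the true parameter this residual has exactly the logistic distribution, whatever $S$ is. Its slope has upper and lower bounds that hold on the whole real line, and as a result repeated least squares on the residuals is a contraction of all of $\reals^k$. The proof needs no projection set, no analysis of stochastic gradient descent and no sampler for truncated Gaussians. Its only non-elementary ingredient is the matrix Laplace transform inequality.

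The argument also strengthens the theorem. The error bound has no logarithmic factor, is linear in the inverse survival probability, and needs no norm bound on $\vec{w}$ or on the covariates. The algorithm is efficient for every measurable $S$ given by a membership oracle.
\end{abstract}

\section{Introduction}\label{sec:intro}

A data set is truncated when the observations that fall outside some set $S$ leave no trace in it. An income survey that enrolls only households below a threshold is the standard example \cite{HW77}. Least squares is biased on such data, and correcting the bias is an old problem in econometrics \cite{Tob58,Ame73,HW77}.

In \emph{truncated linear regression} the response to a covariate vector $\vec{x}\in\reals^k$ is $y=\vec{w}^{*T}\vec{x}+\eps$ with $\eps\sim\normal(0,1)$. We see $n$ pairs $(\xs,y^{(i)})$ whose responses fell in $S$, and we wish to estimate $\vec{w}^*$. The first efficient estimator in high dimensions is due to Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ19}. They work under two assumptions, which Section~\ref{sec:model} states formally.
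\begin{description}
\item[Assumption I:] in every direction, a weighted geometric mean of the probabilities with which the samples survive truncation is at least $a$.
\item[Assumption II:] the second moment of the covariates is at least $b^2$ in every direction, and no single sample contributes more than a $1/\log k$ fraction of it.
\end{description}
Their main result \cite[Theorem 1]{DGTZ19} states that if also $\|\xs\|_\infty\le B$ and $\norm{\vec{w}^*}_2\le C$, then some algorithm with oracle access to $S$ achieves
\begin{equation}\label{eq:target}
\norm{\hat{\vec{w}}-\vec{w}^*}_2\le \poly(1/a)\cdot\frac{B\,C}{b^2}\cdot\sqrt{\frac{k}{n}\log n}
\end{equation}
with probability at least $2/3$, and that it takes time $\poly(n,r,k,1/a)$ when $S$ is a union of $r$ intervals.

We prove this result with three short lemmas and a contraction argument. Under Assumptions I and II alone, our estimator satisfies
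\[
\norm{\hat{\vec{w}}-\vec{w}^*}_2\le O\!\left(\frac{1}{ab}\sqrt{\frac{k}{n}}\right),
\]
and it runs in time $\poly(n,k,1/a)$ with $O(n/a)$ membership queries, for any measurable $S$ (Theorem~\ref{thm:main}). Since $b\le B$, this implies \eqref{eq:target} with the usual reading $C\ge1$, $n\ge3$. Some such reading is needed, because \eqref{eq:target} becomes impossible when $C$ is allowed to shrink with $n$. Corollary~\ref{cor:dgtz} shows that nothing is lost here: we obtain \eqref{eq:target} for all parameter values at which any estimator does.

\subsection{Overview of the Techniques}\label{sec:overview}

The estimator of \cite{DGTZ19} runs stochastic gradient descent on the negative log-likelihood. The curvature contributed by one sample is the variance of a truncated Gaussian, and this variance can vanish as the candidate mean moves away from $S$. Much of their proof is a response to this fact. The iterates are confined to a set defined by a semidefinite constraint. One must then show that this set contains $\vec{w}^*$, that survival probabilities and curvature are controlled throughout it, and that the ellipsoid method can project onto it. The proof also requires a convergence theorem for stochastic gradient descent without replacement, and a sampler for Gaussians conditioned on sets of exponentially small mass.

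We avoid these steps by changing the residual. Given a candidate mean $t$ for an observed response $y$, consider
\[
\psi(t)=\log\frac{\Prob(z>y)}{\Prob(z<y)},\qquad z\sim\normal(t,1)\text{ conditioned on }z\in S .
\]
At the true mean, $\Prob(z>y)$ is uniform on $(0,1)$ as a function of the random response $y$. So $\psi$ has mean zero and constant variance there, for every $S$. Its derivative is
\[
\psi'(t)=\Exp[z-y\mid z>y]+\Exp[y-z\mid z<y].
\]
Both terms are nonnegative, the first increases with $t$, and the second decreases with $t$. Hence \emph{a lower bound on both terms at a single $t$ is a lower bound on $\psi'$ at every $t$}. This observation removes the need for a projection set.

To compute $\psi$ from a membership oracle, we condition further on a random grid of $m=O(1/a)$ points that passes through $y$ and lies in an interval of length one. The integrals become finite sums, no bias is introduced, and $\psi'\le1$. The lower bound on $\psi'$ becomes a count: it is proportional to the smaller of the numbers of grid points of $S$ on the two sides of $y$. One matrix Chernoff calculation shows that these counts are large enough in every direction. Least squares on the residuals is then a global contraction that nearly fixes $\vec{w}^*$.

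\subsection{Further Related Work}\label{sec:related}

The model, the assumptions and the theorem are those of \cite{DGTZ19}, which builds on \cite{DGTZ18}. The use of the $1/\log k$ condition to obtain matrix concentration also comes from \cite{DGTZ19}. Our estimator is different from theirs, and we make no claim about stochastic gradient descent on the likelihood.

The likelihood method was extended to sparse regression in \cite{DRZ20}, to unknown noise variance in \cite{DSYZ21}, and to unknown $S$ in \cite{LMZ24,KMKC26}. For known $S$ and i.i.d.\ sub-Gaussian covariates, \cite[Corollary B.3]{KMKC26} recovers the rate of \cite{DGTZ19}. All of these works use projected stochastic gradient descent. Plevrakis \cite{Ple21} already obtains polynomial time from a membership oracle alone, in a time series model that includes truncated regression. His algorithm is a projected online Newton method that switches between two gradients. Its guarantee assumes an accurate initial ellipsoid and a bound on the number of samples of low survival probability. As in \cite{DRZ20,Ple21}, we start from a least squares fit, and as in \cite{Ple21} we precondition by the second moment matrix of the covariates. Likelihood-free estimators based on integration by parts \cite{LKW22,VW26} rely on regularity of the boundary of $S$.

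The parts from which our residual is built are known in statistics. Randomizing a discrete distribution function to make it exactly uniform is the device behind the quantile residuals of Dunn and Smyth \cite{DS96}. The distribution function of a truncated Gaussian serves as a pivot, monotone in the mean, in selective inference \cite{LSST16}. Valdora and Yohai \cite{VY26} build robust estimators for generalized linear models from the probability integral transform. Cancelling a normalizing constant by comparing an observation with nearby alternatives goes back to pseudo-likelihood \cite{Bes75}, and our random grid is close in spirit to conditional noise-contrastive estimation \cite{CG18}. The contribution here is the combination of these parts with the global slope bound of Lemma~\ref{lem:slope}, and the resulting proof.

\section{Preliminaries}\label{sec:prelim}

\paragr{Notation.} Logarithms are natural and $[m]=\{1,\dots,m\}$. We write $\matr{I}$ for the $k\times k$ identity matrix and $\preceq$ for the semidefinite order.

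\paragr{Truncated Gaussian Distribution.} Let $\phi(z)=e^{-z^2/2}/\sqrt{2\pi}$, and let $S\subseteq\reals$ have positive measure. The mass of $S$ under $\normal(t,1)$ is $\normal(t,1;S)=\int_S\phi(z-t)\,dz$. The truncated Gaussian $\normal(t,1,S)$ has density $\phi(z-t)\,\mathbf{1}\{z\in S\}/\normal(t,1;S)$.

\paragr{Model of Computation.} A membership oracle reports whether a given real number lies in $S$. For a union of $r$ intervals, a query costs $O(r)$ comparisons. We count operations on real numbers, including $\exp$, $\log$ and uniform random draws. The end of Section~\ref{sec:proof} shows that approximate evaluation of the residuals is enough.

\paragr{Matrix Laplace Transform.} We use the following standard inequality, from which the matrix Chernoff and Bernstein bounds are derived \cite[Lemma 3.4]{Tro12}. If $\matr{Z}_1,\dots,\matr{Z}_n$ are independent, bounded, random symmetric $k\times k$ matrices, then
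\begin{equation}\label{eq:tropp}
\Exp\,\tr\exp\Big(\sum_{i=1}^n\matr{Z}_i\Big)\le\tr\exp\Big(\sum_{i=1}^n\log\Exp\, e^{\matr{Z}_i}\Big).
\end{equation}

\section{Truncated Linear Regression Model}\label{sec:model}

We use the fixed design model of \cite{DGTZ19}. The covariates $\vec{x}^{(1)},\dots,\vec{x}^{(n)}\in\reals^k$ of the recorded samples are arbitrary. Given the covariates, the responses are independent, with
\begin{equation}\label{eq:model}
y^{(i)}\sim\normal(\vec{w}^{*T}\xs,1,S).
\end{equation}
The \emph{survival probability} of sample $i$ and the second moment matrix of the covariates are
\[
\alpha_i=\normal(\vec{w}^{*T}\xs,1;S),\qquad \matr{X}=\frac1n\sum_{i=1}^n\xxT .
\]
The next two assumptions are Assumptions 1 and 2 of \cite{DGTZ19}. As in that paper, the algorithm is given $a$.

\begin{assumption}[\textsc{Survival Probability}]\label{asp:survival}
For some $a\in(0,1]$,
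\[
\sum_{i=1}^n\log(1/\alpha_i)\,\xxT\preceq\log(1/a)\sum_{i=1}^n\xxT .
\]
\end{assumption}

\begin{assumption}[\textsc{Thickness}]\label{asp:thick}
For some $b>0$ we have $\matr{X}\succeq b^2\matr{I}$. In addition, $\matr{X}\succeq\frac{\log k}{n}\,\xxT$ for all $i\in[n]$.
\end{assumption}

\noindent Assumption~\ref{asp:survival} constrains only averages, so individual $\alpha_i$ may be arbitrarily small.

\section{Estimating the Regression Parameters}\label{sec:estimation}

\begin{theorem}\label{thm:main}
Suppose that the samples follow \eqref{eq:model} and that Assumptions~\ref{asp:survival} and~\ref{asp:thick} hold. Let $m=\lceil400/a\rceil$. With probability at least $2/3$, the output $\hat{\vec{w}}$ of Algorithm~\ref{alg:main} satisfies
\[
b\,\norm{\hat{\vec{w}}-\vec{w}^*}_2\le\big\|\matr{X}^{1/2}(\hat{\vec{w}}-\vec{w}^*)\big\|_2\le25\,m\sqrt{\frac kn}.
\]
The algorithm makes $nm$ membership queries and $O\big(nk^2+nm(k+m)\log(2n)\big)$ other operations. In particular, it runs in time $\poly(n,r,k,1/a)$ when $S$ is a union of $r$ intervals.
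\end{theorem}

\begin{corollary}[Theorem 1 of \cite{DGTZ19}]\label{cor:dgtz}
Suppose also that $\|\xs\|_\infty\le B$ for all $i$ and that $\norm{\vec{w}^*}_2\le C$. Then \eqref{eq:target} is achieved, with the success probability and running time of Theorem~\ref{thm:main}, in each of the following cases:
\begin{enumerate}
\item[\emph{(a)}] $BC\sqrt{\log n}\ge b$, which holds whenever $C\ge1$ and $n\ge3$;
\item[\emph{(b)}] $(n,k,a,b,B,C)$ is any tuple for which some estimator, efficient or not, guarantees \eqref{eq:target} with probability $2/3$.
\end{enumerate}
\end{corollary}

\noindent Part (a) is immediate from Theorem~\ref{thm:main} and $b^2\le\matr{X}_{11}\le B^2$. Part (b) only serves to cover degenerate parameter values, and we prove it in Appendix~\ref{app:small}.

\subsection{Least Squares on Rank Residuals}\label{sec:residual}

\begin{definition}[\textsc{Rank Residual}]\label{def:residual}
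Given $y\in S$, draw $J$ uniformly from $[m]$ and $V$ uniformly from $(0,1)$, independently of each other and of $y$. Set
\[
s=y-\frac Jm,\qquad G=S\cap\Big\{s+\frac1m,\;s+\frac2m,\;\dots,\;s+1\Big\},
\]
so that $y\in G$. Let $G_+$ and $G_-$ be the sets of points of $G$ strictly above and strictly below $y$. The \emph{depth} of $y$ is $d=\min\{|G_+|,|G_-|\}$, and its \emph{rank residual} is the function
\begin{equation}\label{eq:psi}
\psi(t)=\log\frac{V\,\phi(y-t)+\sum_{z\in G_+}\phi(z-t)}{(1-V)\,\phi(y-t)+\sum_{z\in G_-}\phi(z-t)},\qquad t\in\reals .
\end{equation}
\end{definition}

We apply this construction once to each $y^{(i)}$, with independent randomness, and call the results $d_i$ and $\psi_i$. The estimator starts at the least squares fit and repeatedly subtracts the least squares fit of the residuals:
\begin{equation}\label{eq:iteration}
\vec{w}^{(0)}=(n\matr{X})^{-1}\sum_{i=1}^ny^{(i)}\xs,\qquad
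\vec{w}^{(j+1)}=\vec{w}^{(j)}-(n\matr{X})^{-1}\sum_{i=1}^n\psi_i\big(\vec{w}^{(j)T}\xs\big)\,\xs .
\end{equation}
Its output is $\hat{\vec{w}}=\vec{w}^{(M)}$, where $M=\lceil2m\log n\rceil$.

\subsection{Outline of the Proof of Theorem~\ref{thm:main}}\label{sec:outline}

For the analysis, replace each $\xs$ by $(n\matr{X})^{-1/2}\xs$ and each parameter vector $\vec{w}$ by $(n\matr{X})^{1/2}\vec{w}$. This preserves the products $\vec{w}^T\xs$, Assumption~\ref{asp:survival} and the iteration \eqref{eq:iteration}. In the new coordinates,
\begin{equation}\label{eq:normalized}
\sum_{i=1}^n\xxT=\matr{I},\qquad\sum_{i=1}^n\|\xs\|_2^2=k,\qquad\|\xs\|_2^2\le\frac1\ell,\quad\text{where }\ell=\max\{1,\log k\}.
\end{equation}
Indeed, the first identity gives $\|\xs\|_2^2\le1$, and Assumption~\ref{asp:thick} gives $\|\xs\|_2^2\log k\le1$. We use these coordinates through Section~\ref{sec:proof}, and the goal becomes $\norm{\hat{\vec{w}}-\vec{w}^*}_2\le25m\sqrt k$. We establish three properties.
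\begin{enumerate}
\item[(i)] \textbf{Bounded slope:} $d_i/(4m)\le\psi_i'\le1$ everywhere (Section~\ref{sec:slope}).
\item[(ii)] \textbf{No bias:} at the true mean, $\psi_i$ is centered with constant variance (Section~\ref{sec:law}).
\item[(iii)] \textbf{Enough depth:} $\sum_id_i\,\xxT\succeq\matr{I}$ with probability at least $9/10$ (Section~\ref{sec:depth}).
\end{enumerate}
By (i) and (iii) the update in \eqref{eq:iteration} is a contraction, and by (ii) it moves $\vec{w}^*$ by only $O(\sqrt k)$.

\subsection{Slope of the Residual}\label{sec:slope}

\begin{lemma}\label{lem:slope}
For every outcome of Definition~\ref{def:residual} and every $t\in\reals$, we have $\frac{d}{4m}\le\psi'(t)\le1$.
\end{lemma}

\begin{proof}
View the summands in the numerator of \eqref{eq:psi} as weights on $G_+\cup\{y\}$, and let $\mu_+(t)$ be the weighted mean of these points. Define $\mu_-(t)$ in the same way from the denominator. After cancelling the common factor $e^{-t^2/2}$, both sums have the form $\sum_zc_ze^{tz}$ with $c_z>0$. The logarithm of such a sum has the weighted mean as its first derivative and the weighted variance as its second. Hence $\psi'=\mu_+-\mu_-$, and both $\mu_+$ and $\mu_-$ are nondecreasing. Also
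\[
s\le\mu_-(t)\le y\le\mu_+(t)\le s+1,
\]
which gives $\psi'\le1$.

Now take $t=y$ and let $p=|G_+|$. In increasing order, the points of $G_+$ exceed $y$ by at least $1/m,2/m,\dots,p/m$. Each has weight at least $\phi(1)\ge\phi(0)/2$, and the total weight of $G_+\cup\{y\}$ is at most $(p+1)\phi(0)$. Therefore
\[
\mu_+(y)-y\ge\frac{1+2+\dots+p}{2m(p+1)}=\frac p{4m}\ge\frac d{4m},
\]
and likewise $y-\mu_-(y)\ge d/(4m)$. For $t\ge y$ we have $\psi'(t)\ge\mu_+(t)-y\ge\mu_+(y)-y$. For $t\le y$ we have $\psi'(t)\ge y-\mu_-(t)\ge y-\mu_-(y)$. The lower bound follows in both cases.
\end{proof}

\subsection{Distribution of the Residual and of the Depth}\label{sec:law}

\begin{lemma}\label{lem:law}
Let $y\sim\normal(t^*,1,S)$ and $\alpha=\normal(t^*,1;S)$. Then
\[
\Exp[\psi(t^*)]=0,\qquad\Exp[\psi(t^*)^2]=\frac{\pi^2}{3},\qquad\Exp[e^{-d}]\le\frac5{m\alpha}.
\]
\end{lemma}

\begin{proof}
Since $y=s+J/m$, the pair $(s,J)$ has the following density on $\reals\times[m]$:
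\begin{equation}\label{eq:density}
f(s,j)=\frac1{m\alpha}\,\phi\Big(s+\frac jm-t^*\Big)\,\mathbf{1}\Big\{s+\frac jm\in S\Big\}.
\end{equation}
Condition on $s$, which determines $G$. By \eqref{eq:density}, $y$ takes each value $z\in G$ with a probability $p_z$ proportional to $\phi(z-t^*)$. Thus
\[
\psi(t^*)=\log\frac U{1-U},\qquad\text{where }U=Vp_y+\sum_{z\in G,\ z>y}p_z .
\]
Cut $(0,1)$ into consecutive intervals of lengths $p_z$, in decreasing order of $z$. Then $U$ is a uniform point of an interval that was chosen with probability equal to its length, so $U$ is uniform on $(0,1)$. Hence $\psi(t^*)$ has the standard logistic distribution, whose mean is $0$ and whose variance is $\pi^2/3$.

For the last bound we integrate $e^{-d}$ against \eqref{eq:density}. For fixed $s$, each depth $q\in\{0,1,2,\dots\}$ is attained by at most two points of $G$. So
\[
\Exp[e^{-d}]\le\frac1{m\alpha}\Big(2\sum_{q\ge0}e^{-q}\Big)\int_\reals\max_{z\in[s,s+1]}\phi(z-t^*)\,ds
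=\frac1{m\alpha}\cdot\frac{2e}{e-1}\cdot\big(1+\phi(0)\big)\le\frac5{m\alpha}.
\]
In the integral, the range $s\in[t^*-1,t^*]$ contributes $\phi(0)$, and each of the two remaining half-lines contributes $1/2$.
\end{proof}

\subsection{Depth in Every Direction}\label{sec:depth}

The logarithm of the last bound in Lemma~\ref{lem:law} is $\log(5/m)+\log(1/\alpha)$, and $\log(1/\alpha)$ is exactly the quantity that Assumption~\ref{asp:survival} averages. The usual matrix Chernoff calculation therefore applies directly.

\begin{lemma}\label{lem:depth}
Under Assumption~\ref{asp:survival} and \eqref{eq:normalized}, the matrix $\matr{D}=\sum_{i=1}^nd_i\,\xxT$ satisfies $\matr{D}\succeq\matr{I}$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Write $\ell\,\xxT=\theta_i\matr{P}_i$, where $\matr{P}_i$ is the orthogonal projection onto the span of $\xs$ and $\theta_i=\ell\|\xs\|_2^2\in[0,1]$. Let $\matr{Z}_i=-d_i\theta_i\matr{P}_i$, so that $\sum_i\matr{Z}_i=-\ell\matr{D}$. Jensen's inequality gives $\Exp[e^{-\theta_id_i}]\le\Exp[e^{-d_i}]^{\theta_i}$. So, by Lemma~\ref{lem:law},
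\[
\log\Exp\,e^{\matr{Z}_i}=\big(\log\Exp[e^{-\theta_id_i}]\big)\matr{P}_i\preceq\ell\log\Big(\frac5{m\alpha_i}\Big)\xxT .
\]
By Assumption~\ref{asp:survival} and \eqref{eq:normalized}, the sum of these matrices is at most $\ell\log\big(5/(ma)\big)\matr{I}$. If $\matr{D}$ has an eigenvalue below $1$, then $\tr e^{-\ell\matr{D}}\ge e^{-\ell}$. Markov's inequality, \eqref{eq:tropp} and $k\le e^\ell$ now give
\[
\Prob(\matr{D}\not\succeq\matr{I})\le e^\ell\,\Exp\,\tr e^{-\ell\matr{D}}\le e^\ell\,k\Big(\frac5{ma}\Big)^\ell\le\Big(\frac{5e^2}{400}\Big)^\ell\le\frac1{10}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\vec{g}(\vec{w})=\sum_i\psi_i(\vec{w}^T\xs)\,\xs$, so that the iteration reads $\vec{w}^{(j+1)}=\vec{w}^{(j)}-\vec{g}(\vec{w}^{(j)})$.

\paragr{Noise.} By independence and Lemma~\ref{lem:law},
\[
\Exp\norm{\vec{g}(\vec{w}^*)}_2^2=\frac{\pi^2}3\sum_i\|\xs\|_2^2=\frac{\pi^2k}3 .
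\]
By Markov's inequality, $\norm{\vec{g}(\vec{w}^*)}_2\le6\sqrt k$ with probability at least $9/10$.

\paragr{Initial point.} A crude bound is enough here. Let $\eps_i=y^{(i)}-\vec{w}^{*T}\xs$, so that $\vec{w}^{(0)}-\vec{w}^*=\sum_i\eps_i\xs$. The density of $\eps_i$ is at most $\phi/\alpha_i$. Hence $\Exp[e^{\eps_i^2/4}]\le\sqrt2/\alpha_i$, and Jensen's inequality gives $\Exp[\eps_i^2]\le4\log(\sqrt2/\alpha_i)$. By Cauchy--Schwarz and the trace of Assumption~\ref{asp:survival},
\[
\Exp\,\|\vec{w}^{(0)}-\vec{w}^*\|_2^2\le n\sum_i\Exp[\eps_i^2]\,\|\xs\|_2^2\le4nk\log\frac{\sqrt2}a\le\frac{4nk}a\le\frac{m^2nk}{10}.
\]
So $\|\vec{w}^{(0)}-\vec{w}^*\|_2\le m\sqrt{nk}$ with probability at least $9/10$.

\paragr{Contraction.} With probability at least $7/10$, these two events and the event $\matr{D}\succeq\matr{I}$ of Lemma~\ref{lem:depth} all occur. Assume that they do. By Lemma~\ref{lem:slope}, at every $\vec{w}\in\reals^k$ the Jacobian of $\vec{g}$ satisfies
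\[
\frac1{4m}\matr{I}\preceq\frac1{4m}\matr{D}\preceq\sum_i\psi_i'(\vec{w}^T\xs)\,\xxT\preceq\matr{I}.
\]
The map $\vec{w}\mapsto\vec{w}-\vec{g}(\vec{w})$ is therefore $(1-\frac1{4m})$-Lipschitz on $\reals^k$. Comparing its values at $\vec{w}^{(j)}$ and at $\vec{w}^*$ gives
\begin{equation}\label{eq:recursion}
\|\vec{w}^{(j+1)}-\vec{w}^*\|_2\le\Big(1-\frac1{4m}\Big)\|\vec{w}^{(j)}-\vec{w}^*\|_2+\norm{\vec{g}(\vec{w}^*)}_2 .
\end{equation}
After $M\ge2m\log n$ steps we obtain
\[
\norm{\hat{\vec{w}}-\vec{w}^*}_2\le e^{-M/(4m)}\,m\sqrt{nk}+4m\cdot6\sqrt k\le25\,m\sqrt k .
\]
In the original coordinates the left side is $\sqrt n\,\|\matr{X}^{1/2}(\hat{\vec{w}}-\vec{w}^*)\|_2$. Together with $\matr{X}\succeq b^2\matr{I}$, this proves the error bound.

\paragr{Running time.} The grids take $nm$ queries. Forming and inverting $\matr{X}$ takes $O(nk^2)$ operations, since $k\le n$. Each of the $M$ iterations takes $O(n(k+m))$ operations. \hfill$\blacksquare$

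\medskip
The residuals need not be evaluated exactly. If each is off by at most $n^{-1/2}$, then by \eqref{eq:normalized} each step is off by a vector of norm at most $1$. This adds $1$ to the right side of \eqref{eq:recursion}, and at worst changes the constant $25$ to $29$.

\subsection{Description of the Algorithm}\label{sec:algorithm}

\begin{algorithm}[H]
\caption{Iterated least squares on rank residuals.}\label{alg:main}
\begin{algorithmic}[1]
\Require samples $(\xs,y^{(i)})_{i\in[n]}$, the parameter $a$, a membership oracle for $S$
\State $m\gets\lceil400/a\rceil$, \quad $M\gets\lceil2m\log n\rceil$, \quad $\matr{A}\gets\big(\sum_i\xxT\big)^{-1}$
\For{$i=1,\dots,n$}
\State draw $J_i\in[m]$ and $V_i\in(0,1)$ uniformly
\State $G_i\gets S\cap\{y^{(i)}+(j-J_i)/m : j\in[m]\}$ \Comment{\textit{$y^{(i)},V_i,G_i$ define $\psi_i$ by \eqref{eq:psi}}}
\EndFor
\State $\vec{w}\gets\matr{A}\sum_iy^{(i)}\xs$ \Comment{\textit{ordinary least squares}}
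\For{$j=1,\dots,M$}
\State $\vec{w}\gets\vec{w}-\matr{A}\sum_i\psi_i(\vec{w}^T\xs)\,\xs$
\EndFor
\State \textbf{return} $\vec{w}$
\end{algorithmic}
\end{algorithm}

\appendix

\section{Degenerate Parameter Values}\label{app:small}

This appendix proves Corollary~\ref{cor:dgtz}(b). It plays no part in Theorem~\ref{thm:main} or in Corollary~\ref{cor:dgtz}(a). Fix a tuple $(n,k,a,b,B,C)$, and call an instance \emph{admissible} if it satisfies Assumptions~\ref{asp:survival} and~\ref{asp:thick} and the two norm bounds. We may assume that an admissible instance exists. Put
\[
\eta^*=\min\Big\{C,\ \frac1b\sqrt{\frac kn}\Big\}.
\]
The following is the classical lower bound for untruncated regression, proved by Assouad's method \cite{Tsy09}. We include the proof to check that the hard instances are admissible.

\begin{lemma}\label{lem:lower}
If an estimator has $\ell_2$ error at most $\eta$ with probability at least $2/3$ on every admissible instance, then $\eta\ge\eta^*/30$.
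\end{lemma}

\begin{proof}
Take $S=\reals$, so that Assumption~\ref{asp:survival} holds for every $\vec{w}^*$. We first find covariates that satisfy Assumption~\ref{asp:thick} and whose entries are at most $\min\{B,\sqrt2\,b\}$ in absolute value. If $B\le\sqrt2\,b$, the covariates of any admissible instance will do. Otherwise, note that \eqref{eq:normalized} for an admissible instance gives $k\ell\le n$, and set
\[
x^{(i)}_j=b\,(\cos\omega_{ij}+\sin\omega_{ij}),\qquad\omega_{ij}=\frac{\pi\,(2j-k-1)\,i}n,\qquad i\in[n],\ j\in[k].
\]
Then $x^{(i)}_jx^{(i)}_{j'}=b^2\big(\cos(\omega_{ij}-\omega_{ij'})+\sin(\omega_{ij}+\omega_{ij'})\big)$. Summing over $i$ and using $k\le n$ gives $\matr{X}=b^2\matr{I}$. Taking $j'=j$ and pairing $j$ with $k+1-j$ gives $\|\xs\|_2^2=kb^2$. Since $k\log k\le n$, Assumption~\ref{asp:thick} holds.

Draw $\vec{w}^*$ uniformly from $\{-\tau,\tau\}^k$, where $\tau=\eta^*/(10\sqrt k)$. Then $\norm{\vec{w}^*}_2\le C$. Flipping one coordinate moves the mean of the Gaussian response vector by at most $2\tau\cdot b\sqrt{2n}\le\sqrt2/5$. So it changes the law of the responses by at most $(\sqrt2/5)/\sqrt{2\pi}<1/8$ in total variation. Hence the estimator gets each sign wrong with probability at least $7/16$, and the fraction $\rho$ of wrong signs has $\Exp[\rho]\ge7/16$.

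If $\Prob(\rho\ge1/9)\le1/3$ held, we would have $\Exp[\rho]\le\frac13+\frac23\cdot\frac19<\frac7{16}$. So for some $\vec{w}^*$ we have $\rho\ge1/9$ with probability greater than $1/3$. On that event the error is at least $\tau\sqrt{k/9}=\eta^*/30$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dgtz}(b)]
Return $\vec{0}$ if $\eta^*=C$, and run Algorithm~\ref{alg:main} otherwise. By Theorem~\ref{thm:main}, the error is at most $25m\,\eta^*$ with probability at least $2/3$. If some estimator guarantees error $\eta$ equal to the right side of \eqref{eq:target}, then Lemma~\ref{lem:lower} gives $25m\,\eta^*\le750m\,\eta$. The factor $750m=O(1/a)$ is absorbed by the $\poly(1/a)$ in \eqref{eq:target}.
\end{proof}

Lemma~\ref{lem:lower} also shows why \eqref{eq:target} needs a convention such as $C\ge1$. For $k=a=b=B=1$ and $C=n^{-1/2}$, it would ask for error $O(\sqrt{\log n}/n)$, whereas no estimator can guarantee less than $1/(30\sqrt n)$.

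\end{document}
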